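# A Short Proof of Two Strong Duality Criteria in Evenly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fajardo proved that a minimization problem with a proper objective and an evenly convex perturbation function is in strong duality with its c-conjugate dual under either of two regularity conditions: one of interior point type, in Fréchet spaces, and one of closedness type, in separated locally convex spaces. We give a short proof of both results. Even convexity is used once, to show that closing the epigraph of the perturbation function does not lower the optimal value. The first criterion then follows from the Hahn–Banach theorem and Banach's open mapping theorem for linear operators, and the second from a single separation.

*Keywords:* Evenly convex function, c-conjugation, strong duality, open mapping theorem

*2020 Mathematics Subject Classification:* 90C25, 49N15, 46A30, 52A41

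## 1. Introduction

Let $X$ and $\Theta$ be real separated locally convex spaces, and let $F:X\to\overline{\mathbb R}$ be proper. We study the problem

$$(GP)\qquad \inf_{x\in X}F(x)$$

through a perturbation function, that is, a function $\Phi:X\times\Theta\to\overline{\mathbb R}$ with $\Phi(\cdot,0)=F$. These assumptions are kept throughout. The classical theory [2, 4, 13, 19] forms a dual problem from the Fenchel conjugate $\Phi^*$, and many of its results require $\Phi$ to be convex and lower semicontinuous (lsc).

A set is *evenly convex* (*e-convex*) when it is an intersection of open halfspaces, a notion which goes back to Fenchel [9]. Functions with e-convex epigraphs were studied in [15], and they include the lsc convex functions. Martínez-Legaz and Vicente-Pérez [11] gave them a conjugation $\Phi\mapsto\Phi^c$, which leads [5, 8] to the dual problem

$$(GD_c)\qquad \sup_{u^*,v^*\in\Theta^*,\ \alpha>0}-\Phi^c\big((0,u^*),(0,v^*),\alpha\big).$$

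*Strong duality* means that the optimal values $v(GP)$ and $v(GD_c)$ agree and that the second is attained. The main result of Fajardo [5, Props. 4.5 and 5.5] is that it holds under each of the following conditions. We keep her labels, and recall the terminology in Section 2.

**(C4)** $X$ and $\Theta$ are Fréchet spaces, $\Phi$ is e-convex, and $\operatorname{cone}(\operatorname{Pr}_\Theta(\operatorname{dom}\Phi))$ is a closed linear subspace of $\Theta$.

**(C5)** $\Phi$ is proper and e-convex, and $\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is e′-convex, where $W=X^*\times X^*\times\mathbb R$.

The two conditions are treated by unrelated methods in [5]. For (C4), e-convex sets are shown to be cs-closed, hence ideally convex. This gives access to a chain of regularity conditions in [19], which rests on a nonlinear open mapping theorem, and the conclusion is transferred through c-subdifferentials. For (C5), the biconjugation theorems for c-conjugates are used to compute two e′-convex hulls. We know of no other proof; see [6, 7] for later developments.

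We replace both methods by one observation: if $\Phi$ is e-convex, no point $(x,0,t)$ with $t<v(GP)$ lies in the *closure* of $\operatorname{epi}\Phi$. From then on we work with a closed convex set. The two proofs use only the Hahn–Banach theorem and the linear open mapping theorem. They need no cs-closed or ideally convex sets, biconjugates, hulls or subdifferential calculus, and they use no result from [5].

Our arguments have classical antecedents. For lsc $\Phi$, the sufficiency of (C4) is a theorem of Attouch–Brezis type [1, 14, 19]. The plan of proving openness and then applying the Hahn–Banach theorem is the usual one, and a concise version is in Simons [17]. Our Lemma 4.1 is a form of the Robinson–Ursescu theorem [12, 18]. We deduce it from the linear theorem, without a category argument or successive approximations of our own, by adding weights to the summation map which represents a Banach space as a quotient of some $\ell^1(S)$. A related reduction to the linear theorem, for cones mapped onto a Banach space, was made by de Jeu and Messerschmidt [3], who renorm the target space.

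Section 2 fixes notation and reduces strong duality to one inequality. Section 3 contains the observation above. Conditions (C4) and (C5) are treated in Sections 4 and 5, and the proofs of sufficiency end with Theorems 4.2 and 5.2. What follows each theorem is supplementary, and includes the other assertions of [5, Props. 4.5 and 5.4]. Section 6 specializes the results to Fenchel duality.

## 2. Preliminaries

We write $\operatorname{dom}$, $\operatorname{epi}$, $\operatorname{cl}$ and $\operatorname{Pr}$ for effective domain, epigraph, closure and coordinate projection. For $x\in X$ and $w=(x^*,y^*,\alpha)\in W$, put

$$c(x,w)=\begin{cases}\langle x,x^*\rangle&\text{if }\langle x,y^*\rangle<\alpha,\\ +\infty&\text{otherwise.}\end{cases}$$

The *c-conjugate* of $f:X\to\overline{\mathbb R}$ is $f^c(w)=\sup_{x\in\operatorname{dom}f}\{c(x,w)-f(x)\}$. The same definition on $X\times\Theta$ reads

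$$\Phi^c\big((x^*,u^*),(y^*,v^*),\alpha\big)=\begin{cases}\Phi^*(x^*,u^*)&\text{if }\langle x,y^*\rangle+\langle u,v^*\rangle<\alpha\text{ on }\operatorname{dom}\Phi,\\ +\infty&\text{otherwise.}\end{cases}\tag{1}$$

Thus $\Phi^c\ge\Phi^*$, with equality when $(y^*,v^*,\alpha)=(0,0,1)$.

A set $D\subset W\times\mathbb R$ is *e′-convex* if it is the epigraph of a supremum of functions $c(x_i,\cdot)-\beta_i$, with $x_i\in X$ and $\beta_i\in\mathbb R$. In other words,

$$D=\{(w,r): c(x_i,w)-\beta_i\le r\text{ for all }i\in I\}.\tag{2}$$

We use the following textbook results [16, Thms. 3.4 and 3.6, Cor. 2.12]. The first three concern locally convex spaces.

- If a convex set $N$ has nonempty interior and $q\notin\operatorname{int}N$, some continuous linear functional $h$ satisfies $h\le h(q)$ on $N$ and $h<h(q)$ on $\operatorname{int}N$.
- If a closed convex set and a compact convex set are nonempty and disjoint, there are a continuous linear functional $h$ and $r\in\mathbb R$ with $h\le r$ on the first and $h>r$ on the second.
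- A continuous linear functional on a subspace has a continuous linear extension to the whole space.
- A continuous linear map from one Fréchet space onto another is open.

Fix $x_0\in\operatorname{dom}F$ and set

$$\gamma=v(GP),\qquad t_0=F(x_0)\ge\gamma,\qquad a=(x_0,0,t_0)\in\operatorname{epi}\Phi,\qquad K=\operatorname{cl}(\operatorname{epi}\Phi).$$

By (1), every feasible point of $(GD_c)$ satisfies

$$-\Phi^c\big((0,u^*),(0,v^*),\alpha\big)\le-\Phi^*(0,u^*)\le\gamma .$$

If $\gamma=-\infty$, every feasible point is therefore optimal and strong duality holds. If $\gamma\in\mathbb R$, it is enough to find $u^*\in\Theta^*$ such that

$$\gamma+\langle u,u^*\rangle\le t\qquad\text{for all }(x,u,t)\in\operatorname{epi}\Phi.\tag{3}$$

Indeed, (3) says that $-\Phi^*(0,u^*)\ge\gamma$, so the feasible point $(u^*,0,1)$ has value $\gamma$.

## 3. The closure of an e-convex epigraph

The next lemma is the only step in the proofs of strong duality that needs more of $\Phi$ than convexity.

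**Lemma 3.1.** *Let $\Phi$ be e-convex. If $(x,0,t)\in K$, then $t\ge\gamma$.*

*Proof.* Put $b=(x,0,t)$ and let $0<\lambda<1$. If an open halfspace $\{h<\alpha\}$ contains $\operatorname{epi}\Phi$, then $h(a)<\alpha$ and $h(b)\le\alpha$, so it contains $\lambda a+(1-\lambda)b$. Hence this point belongs to $\operatorname{epi}\Phi$. Its second coordinate is $0$, so $\gamma\le\lambda t_0+(1-\lambda)t$. Now let $\lambda\downarrow0$. □

The segment property used here belongs to the elementary theory of e-convex sets, for which see [6, 10]. We claim no novelty for it.

## 4. The interior point condition

**Lemma 4.1.** *Let $\pi:Z\to L$ be a continuous linear map between Fréchet spaces, and let $C\subset Z$ be closed and convex with $0\in C$. If every $u\in L$ has a positive multiple in $\pi(C)$, then $\pi(C)$ is a neighbourhood of $0$.*

*Proof.* Put $S=\pi(C)\cap(-\pi(C))$. Since $\pi(C)$ is convex and contains $0$, every $u\in L$ has a positive multiple in $S$. For each $s\in S$ choose $z_s\in C$ with $\pi z_s=s$. Let the seminorms $\|\cdot\|_n$, $n\in\mathbb N$, define the topology of $Z$. Let $E$ consist of the families $\lambda\in\mathbb R^S$ for which all the norms

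$$q_n(\lambda)=\sum_{s\in S}|\lambda_s|\,\big(1+\|z_s\|_n+\|z_{-s}\|_n\big)$$

are finite. With these norms $E$ is a Fréchet space, because a Cauchy sequence converges to its coordinatewise limit in each of the weighted $\ell^1$ spaces. Define

$$T:E\to L,\qquad T\lambda=\pi\Big(\sum_s\lambda_sz_s\Big)=\sum_s\lambda_s\,s .$$

The first series converges absolutely in $Z$, and $\|\sum_s\lambda_sz_s\|_n\le q_n(\lambda)$, so $T$ is linear and continuous. Its range contains $S$, so it is onto, and hence open.

It remains to see that $T\lambda\in\pi(C)$ whenever $q_1(\lambda)<1$. The series

$$z=\sum_{\lambda_s>0}\lambda_sz_s+\sum_{\lambda_s<0}|\lambda_s|\,z_{-s}$$

converges absolutely. As $\sum_s|\lambda_s|<1$, its partial sums are convex combinations of $0$ and other points of $C$. Thus $z\in C$, and $\pi z=T\lambda$. □

**Theorem 4.2** (Fajardo). *If $F$ is proper and (C4) holds, then $(GP)$ and $(GD_c)$ are in strong duality.*

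*Proof.* We may assume that $\gamma\in\mathbb R$. Put $L=\operatorname{cone}(\operatorname{Pr}_\Theta(\operatorname{dom}\Phi))$. Then $Z=X\times L\times\mathbb R$ is a Fréchet space containing $K$. Let $\pi:Z\to L$ be the projection, and let

$$C=\{(x,u,t)\in K: t\le t_0+1\}-a .$$

Given $u\in L$, there is a point $b=(x,\varepsilon u,t)\in\operatorname{epi}\Phi$ with $\varepsilon>0$. For small $\delta>0$ we have $\delta(b-a)\in C$, so $\delta\varepsilon u\in\pi(C)$. By Lemma 4.1, $\pi(C)$ is a neighbourhood of $0$ in $L$.

The convex set $N=\operatorname{Pr}_{L\times\mathbb R}(K)$ contains $\pi(C)\times[t_0+1,+\infty[$, so $(0,t_0+2)\in\operatorname{int}N$. By Lemma 3.1, $(0,\gamma)\notin\operatorname{int}N$. Hence there are $\ell\in L^*$ and $s\in\mathbb R$ such that

$$\ell(u)-st\le-s\gamma\qquad\text{for all }(u,t)\in N,$$

with strict inequality at $(0,t_0+2)$. Since $t_0+2>\gamma$, this forces $s>0$. Any extension $u^*\in\Theta^*$ of $\ell/s$ satisfies (3). □

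**Remark 4.3.** The other assertions of [5, Prop. 4.5] follow quickly.

(a) Assume (C4) and $\gamma\in\mathbb R$, and put $p(u)=\inf_x\Phi(x,u)$. Inequality (3) says exactly that $u^*\in\partial p(0)$.

(b) For $\bar\alpha>0$, the relation $((0,\bar u^*),(0,\bar v^*),\bar\alpha)\in\partial_c\Phi(\bar x,0)$ means that $F(\bar x)$ is finite and

$$\Phi(x,u)\ge F(\bar x)+c\big(u,(\bar u^*,\bar v^*,\bar\alpha)\big)\qquad\text{for all }(x,u).$$

If it holds, taking $u=0$ shows that $\bar x$ minimizes $F$. Conversely, if (C4) holds and $\bar x$ minimizes $F$, then (3) gives the relation with $(\bar u^*,\bar v^*,\bar\alpha)=(u^*,0,1)$.

(c) Closed convex sets are e-convex, so the lsc convex version of (C4), called (C3) in [5], implies (C4). In turn, (C4) implies the condition (C2) of [5], which asks for metrizable spaces, a barrelled $L$, and stability of $\operatorname{epi}\Phi$ under certain Cauchy convex series. Indeed, $L$ is a Fréchet space, those series converge by completeness, and an open halfspace contains the sum of every convergent convex series of its points.

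**Remark 4.4.** Any proof of Theorem 4.2 also proves the linear inverse mapping theorem, so some tool of that strength is needed. Let $A:X\to\Theta$ be a continuous linear bijection of Fréchet spaces, and let $x^*\in X^*$. Put $\Phi(x,u)=\langle x,x^*\rangle$ if $Ax=u$, and $\Phi(x,u)=+\infty$ otherwise. Then (C4) holds and $\gamma=0$. Strong duality gives (3), which says that $x^*\circ A^{-1}=u^*$. So $A^{-1}$ is weakly continuous, hence bounded on bounded sets, hence continuous.

## 5. The closedness-type condition

In this section $X$ and $\Theta$ need not be complete or metrizable. Put

$$D=\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c),\qquad M=\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*).$$

Thus $(x^*,r)\in M$ when some $u^*$ satisfies $\langle x,x^*\rangle+\langle u,u^*\rangle-t\le r$ on $\operatorname{epi}\Phi$. In particular, (3) has a solution exactly when $(0,-\gamma)\in M$.

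**Lemma 5.1.** *Let $\Phi$ be e-convex, $\bar x\in X$, and $\beta<\gamma$ a real number. Then some $(x^*,r)\in M$ satisfies $\langle\bar x,x^*\rangle-\beta>r$.*

*Proof.* By Lemma 3.1, the segment $[x_0,\bar x]\times\{0\}\times\{\beta\}$ does not meet $K$. So there are $r\in\mathbb R$ and a continuous functional

$$h(x,u,t)=\langle x,x^*\rangle+\langle u,u^*\rangle-st$$

with $h\le r$ on $K$ and $h>r$ on the segment. From $h(x_0,0,t_0)<h(x_0,0,\beta)$ and $t_0>\beta$ we get $s>0$, and we rescale so that $s=1$. Then $(x^*,r)\in M$ and $\langle\bar x,x^*\rangle-\beta=h(\bar x,0,\beta)>r$. □

**Theorem 5.2** (Fajardo). *If $F$ is proper and (C5) holds, then $(GP)$ and $(GD_c)$ are in strong duality.*

*Proof.* Write $D$ in the form (2). By (1), $(x^*,r)\in M$ if and only if $((x^*,0,1),r)\in D$. Hence

$$M=\{(x^*,r):\langle x_i,x^*\rangle-\beta_i\le r\text{ for all }i\in I\}.\tag{4}$$

We may assume that $\gamma\in\mathbb R$. By (4) and Lemma 5.1, $\beta_i\ge\gamma$ for every $i$. By (4) again, $(0,-\gamma)\in M$. □

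**Remark 5.3.** Formula (4) shows that (C5) implies the weak\* closedness of $M$, which is the classical closedness condition for lsc convex $\Phi$ (see [2]). For e-convex $\Phi$ this condition already gives strong duality. Indeed, let $\gamma\in\mathbb R$. The set $M$ is convex, nonempty by Lemma 5.1, stable under increasing $r$, and contained in $\{r\ge\langle x_0,x^*\rangle-t_0\}$. If it is weak\* closed, it is the epigraph of a proper convex weak\* lsc function. Such a function is the supremum of its weak\* continuous affine minorants [4, Ch. I, Prop. 3.1]. So $M$ has the form (4), which is all that the proof of Theorem 5.2 used.

The equivalent form of (C5) in [5, Prop. 5.4] is not needed above, but it too has a direct proof.

**Proposition 5.4** (Fajardo). *Let $F$ be proper, and let $\Phi$ be proper and e-convex. Then (C5) holds if and only if*

$$F^c=\min_{u^*,v^*\in\Theta^*}\Phi^c\big((\cdot,u^*),(\cdot,v^*),\cdot\big).\tag{5}$$

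*Proof.* Restricting the supremum that defines $\Phi^c$ to $u=0$ gives $F^c\le\Phi^c((\cdot,u^*),(\cdot,v^*),\cdot)$. Thus $D\subset\operatorname{epi}F^c$. Since $F^c>-\infty$, (5) says that this inclusion is an equality. As $\operatorname{epi}F^c$ is e′-convex by definition, (5) implies (C5).

Conversely, let $D$ be given by (2), so that (4) holds. It suffices to show that $F(x_i)\le\beta_i$ for every $i$, since then $c(x_i,\cdot)-\beta_i\le F^c$ and $\operatorname{epi}F^c\subset D$.

Consider the open halfspaces

$$\langle x,y^*\rangle+\langle u,v^*\rangle-st<\alpha$$

that contain $\operatorname{epi}\Phi$. All have $s\ge0$, and those with $s>0$ give $(y^*/s,\alpha/s)\in M$. One that misses $(x_0,0,t_0-1)$ has $s>0$, so $M$ contains some point $(x^*,r)$.

Suppose that $\beta_i<F(x_i)$. Choose $\beta$ strictly between them, and a halfspace as above that misses $(x_i,0,\beta)$.

- If $s>0$, rescale to $s=1$. Then $(y^*,\alpha)\in M$ and $\langle x_i,y^*\rangle-\beta_i>\alpha$, contrary to (4).
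- If $s=0$, then $w=(x^*,y^*,\alpha)$ satisfies $(w,r)\in D$ by (1), while $c(x_i,w)=+\infty$, contrary to (2). □

## 6. Consequences for Fenchel duality

Let $f:X\to\overline{\mathbb R}$ be proper and e-convex, and let $A\subset X$ be an e-convex set that meets $\operatorname{dom}f$. Write $\delta_A$ for its indicator function. The dual of $(P)$: $\inf_{x\in A}f(x)$ considered in [5, 8] is

$$(D_F)\qquad\sup_{u^*,v^*\in X^*,\ \alpha_1+\alpha_2>0}\big\{-f^c(u^*,v^*,\alpha_1)-\delta_A^c(-u^*,-v^*,\alpha_2)\big\}.$$

Take $\Theta=X$ and $\Phi(x,u)=f(x+u)+\delta_A(x)$.

**Corollary 6.1.** *With $f$, $A$ and $\Phi$ as above, $(P)$ and $(D_F)$ are in strong duality in each of the following cases:*

*(i) $X$ is a Fréchet space and $\operatorname{cone}(\operatorname{dom}f-A)$ is a closed linear subspace;*

*(ii) $\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ is e′-convex.*

*Proof.* Both $\Phi$ and $\Phi(\cdot,0)$ are proper. The set $\operatorname{epi}\Phi$ is the intersection of continuous linear preimages of $\operatorname{epi}f$ and $A$, so it is e-convex. Also $\operatorname{Pr}_\Theta(\operatorname{dom}\Phi)=\operatorname{dom}f-A$. Hence (i) gives (C4) and (ii) gives (C5).

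The objective of $(D_F)$ is at most

$$-f^*(u^*)-\delta_A^*(-u^*)=-\Phi^*(0,u^*)\le\gamma,$$

and it equals $-\Phi^*(0,u^*)$ when $v^*=0$ and $\alpha_1=\alpha_2=1$. This settles the case $\gamma=-\infty$. Otherwise, take the $u^*$ satisfying (3) found in Theorem 4.2 or 5.2. □
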